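# Kippenhahn Curves in the 28 Balanced Non-Hermitian Classes with Reality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Kippenhahn polynomials occur in each of the 28 Bernard–LeClair classes with a reality condition, for balanced signatures and sizes divisible by 8. Besides hyperbolicity, 15 classes impose only algebraic identities, 11 also impose inequalities, and 2 impose both together with a topological condition. For pseudo-hermitian matrices of any size and signature, the criterion is a minimal crossing number.

Bernard and LeClair [1] sorted non-hermitian matrices into 38 classes, using unitary symmetries and unitary changes of basis; see also [2]. Eigenvalues are blind to unitarity, since any similarity preserves them. A finer invariant is Kippenhahn's polynomial [3]. It records the spectra of the hermitian parts of all the matrices $e^{-i\phi}h$, and it determines both the eigenvalues and the numerical range. This note asks how much of a reality condition can be read from that polynomial. We give the full answer for the 28 balanced classes of size divisible by 8, and for type $Q$ symmetry of any size and signature.

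With no symmetry, the Helton–Vinnikov theorem says that exactly the hyperbolic polynomials occur [4, 5]. Lentzos and Pasley [6] and Pasley Simon and Vinzant [7] treated cyclic and dihedral symmetry. Theorem 6.1(b) of [7], read for rotations of order one and two, gives the entries $1\mathbb R$ and $6\mathbb R$ of our table. Real and symmetric representations of stable polynomials are studied in [8]. In the cases settled in [6, 7], hyperbolicity and invariance suffice. We shall see that this fails in general, because of obstructions on the other real forms of the curve, its mirror curves [11]. We borrow from [9] the idea of conjugating a companion matrix by a spectral factor, and from [10] the use of trace forms and self-dual lattices.

## 1. What is being classified?

(i) *Which invariant is used.*

For an $N\times N$ matrix $h$ put
$$F_h(z,w)=\det(z-h-wh^\dagger).$$
When $w=e^{2i\phi}$, the matrix $h+wh^\dagger$ is $2e^{i\phi}$ times the hermitian part of $e^{-i\phi}h$. So $F_h$ is Kippenhahn's polynomial in other coordinates. We call a polynomial $F(z,w)$ *hyperbolic of degree $N$* if it is monic of degree $N$ in $z$ and its roots satisfy $z=w\bar z$ whenever $|w|=1$. Every $F_h$ is hyperbolic.

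(ii) *Which symmetries are imposed.*

The four types of [1] are
$$C:\ h=\epsilon_c\,ch^Tc^{-1},\qquad P:\ h=-php^{-1},\qquad Q:\ h=qh^\dagger q^{-1},\qquad K:\ h=k\bar hk^{-1},$$
with $c,p,q,k$ unitary, $c^T=\pm c$, $p^2=1$, $q=q^\dagger$ and $k\bar k=\pm1$. Set
$$b(u,v)=u^Tc^{-1}v,\qquad \theta(u,v)=u^\dagger q^{-1}v,\qquad \kappa v=k\bar v .$$
The symmetries then read
$$b(hu,v)=\epsilon_c\,b(u,hv),\qquad ph=-hp,\qquad \theta(hu,v)=\theta(u,hv),\qquad \kappa h=h\kappa. \tag{1}$$
They commute when $p$ preserves $b,\theta,\kappa$ up to signs and $b(\kappa u,\kappa v)=\pm\overline{b(u,v)}$. Such data make sense on a vector space with no scalar product, and we call them a *structure*.

An isomorphism between two unitary structures can always be made unitary. Indeed, write it as $vm$ with $v$ unitary and $m$ positive. Then $m$ turns each unitary matrix $a\in\{c,p,q,k\}$ into a unitary matrix $a'=mam'$ with $m'$ positive. Uniqueness of the polar decomposition of $ma=a'm'^{-1}$ gives $a'=a$, so $v$ is an isomorphism.

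As in [1], classes are taken up to $h\to ih$. This replaces $F(z,w)$ by $i^NF(-iz,-w)$.

(iii) *Which representations are allowed.*

Each of the forms $\theta$, $\theta(p\,\cdot,\cdot)$, $b(\kappa\,\cdot,\cdot)$ and $b(p\kappa\,\cdot,\cdot)$, when defined, is hermitian or anti-hermitian. A structure is *balanced* if all these forms have signature zero and $\operatorname{tr}p=0$. This is the equal-multiplicity convention of [1], applied throughout. It leaves out the solutions with $q=1$, which consist of hermitian matrices.

Splitting the space into eigenspaces of $p$ reduces a structure to a duality pairing or to at most two real, complex or quaternionic forms. These are classified by dimension and signature [13]. Hence the signs in the defining relations and the size determine a balanced class, up to a unitary change of basis and an irrelevant phase of $b$.

## 2. Intrinsic conditions on the curves.

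**With balanced signatures.**

Three classes have a $Q$ symmetry but no $K$ symmetry. We call them $Q$ and $PQ_\pm$, where $\theta(pu,pv)=\pm\theta(u,v)$. The other 25 are generated by $\kappa$ and some of $b,p$. We arrange them in three columns:

- $\mathbb R$: $\kappa^2=1$, and $\kappa p=p\kappa$ if $p$ is present.
- $\mathbb H$: $\kappa^2=-1$, and $\kappa p=p\kappa$ if $p$ is present.
- $\mathbb C$: $\kappa p=-p\kappa$. Replacing $\kappa$ by $p\kappa$ if needed, we take $\kappa^2=-1$.

When $p$ is present we write $h=\begin{pmatrix}0&X\\Y&0\end{pmatrix}$. We then take $\epsilon_c=+$, replacing $b$ by $b(p\,\cdot,\cdot)$ if needed.

In the following conditions $x$ ranges over $\mathbb R$ and $w$ over $(-1,1)$.

- **(D)** $F=f^2$ for a polynomial $f$ monic in $z$. Where (D) is not listed, we put $f=F$.
- **(E)** $f$ is even in $z$.
- **(S)** $f(0,w)=d(w)^2$ for a real polynomial $d$.
- **(S⁺)** The same, with $d(w)\ge0$.
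- **(R)** $f(x,w)\ge0$.
- **(I)** $f(ix,w)\ge0$.
- **(O)** $f(0,w)\ge0$.
- **(T)** $d(w_1)d(w_2)>0$ whenever $(0,w_1)$ and $(0,w_2)$ lie in the same connected component of $\{(x,w):f(ix,w)\ne0\}$.

**Theorem 1.** *Let $N$ be divisible by 8, and let $\mathcal C$ be one of the 28 balanced classes of size $N$. A polynomial $F$ equals $F_h$ for some $h\in\mathcal C$ if and only if it is real, hyperbolic of degree $N$, and satisfies the conditions listed for $\mathcal C$ below.*

| Row | Relations | $\mathbb R$ | $\mathbb H$ | $\mathbb C$ |
|---|---|---|---|---|
| 1 | no $b$ | none | R | |
| 2 | $b$ symmetric, $\epsilon_c=+$ | none | R | |
| 3 | $b$ alternating, $\epsilon_c=+$ | D | D | |
| 4 | $b$ symmetric, $\epsilon_c=-$ | E S | E S R T | |
| 5 | $b$ alternating, $\epsilon_c=-$ | E | E R | |
| 6 | $p$, no $b$ | E | E R I | E R |
| 7 | $b$ symmetric, reversed by $p$ | E | E R I | E R |
| 8 | $b$ symmetric, preserved by $p$ | E S | E S⁺ R I | E S R T |
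| 9 | $b$ alternating, reversed by $p$ | D E | D E | D E O |
| 10 | $b$ alternating, preserved by $p$ | D E | D E O | D E |

| Class | $Q$ | $PQ_-$ | $PQ_+$ |
|---|---|---|---|
| Conditions | none | E | E O |

*Relations among the classes.* Nine *basic* classes generate the others.

| Basic class | Contained in | Doubles into |
|---|---|---|
| $2\mathbb R$ | $1\mathbb R,\ Q$ | $3\mathbb R,\ 3\mathbb H$ |
| $7\mathbb R$ | $5\mathbb R,\ 6\mathbb R,\ PQ_-$ | $9\mathbb R,\ 9\mathbb H,\ 10\mathbb R,\ 10\mathbb C$ |
| $8\mathbb R$ | $4\mathbb R$ | |
| $2\mathbb H$ | $1\mathbb H$ | |
| $7\mathbb H$ | $6\mathbb H$ | |
| $8\mathbb H$ | | |
| $7\mathbb C$ | $5\mathbb H,\ 6\mathbb C$ | |
| $8\mathbb C$ | $4\mathbb H$ | |
| $PQ_+$ | | $10\mathbb H,\ 9\mathbb C$ |

The inclusions forget part of the structure. For rows 4 and 5 one keeps the form $b(p\,\cdot,\cdot)$. For $Q$ and $PQ_-$ one keeps $\theta=b(\kappa\,\cdot,\cdot)$.

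The doubles of $2\mathbb R$ and $7\mathbb R$ are $h\otimes1_2$, with $c\otimes i\sigma_y$, with $k\otimes1$ or $k\otimes i\sigma_y$, and, for $7\mathbb R$, with $p\otimes1$ or $p\otimes\sigma_z$. For $PQ_+$ take $p,q$ diagonal and use
$$h\oplus h^T,\qquad c=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad k=\begin{pmatrix}0&q\\-q&0\end{pmatrix},\qquad p\oplus(\pm p). \tag{2}$$
All these structures are balanced, and doubling squares $F_h$. So it is enough to prove sufficiency for the basic classes, in sizes divisible by 4. This is done in Section 3.

*Necessity.* A class is a real vector space stable under $\dagger$. Thus $\Phi=h+wh^\dagger$ belongs to it for real $w$. In particular $F_h$ is real.

Condition (D) holds because $c^{-1}(z-\Phi)$ is antisymmetric in rows 3, 9 and 10. Condition (E) holds because $-\Phi$ is similar to $\Phi$ or $\Phi^T$, and $f$ has even degree.

A matrix commuting with an antilinear map of square $-1$ has nonnegative determinant. Applied to $x-\Phi$ and $\kappa$, this gives (R). Applied to $x+i\Phi$ and $p\kappa$, it gives (I). In $8\mathbb H$ we may take $Y=X^T$ with $X$ quaternionic. Then $\det h=(\det X)^2$ with $\det X\ge0$, which gives (S⁺).

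In $4\mathbb R$ take $\Phi$ real, with the matrix $B$ of $b$ diagonal with entries $\pm1$. Then $\det B=1$ and $\det\Phi=\operatorname{Pf}(B\Phi)^2$. This gives (S), also for the subclass $8\mathbb R$.

In $PQ_+$ we have $\det h=|\det X|^2$, which gives (O). In $10\mathbb H$ and $9\mathbb C$, let $\psi(h)$ be the constant term of the monic square root of $\det(z-h)$. It is a polynomial function on the class. Its square is $(\det X)^2$ with $X$ quaternionic in the first case, and $|\operatorname{Pf}X|^4$ with $X$ antisymmetric in the second. So $\psi$ has a single sign on the class. The matrices (2) show that this sign is positive, which gives (O).

In $4\mathbb H$ take $c=1$ and $k=J=i\sigma_y\otimes1$. The matrix $M(x,w)=J(\Phi-ix)$ is hermitian, with determinant $F_h(ix,w)$. Since $M(0,w)$ commutes with $\kappa$, its eigenvalues come in equal pairs. Their product, taking one from each pair, is a real polynomial $d(w)$, and (S) follows. The number of negative eigenvalues of $M$ is constant on each component of $\{F_h(ix,w)\ne0\}$, and at $x=0$ it determines the sign of $d$. This gives (T). The subclass $8\mathbb C$ inherits both conditions.

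*The topological condition is not redundant.* Consider
$$F=\big(z^4-6wz^2+w(1+w)^2\big)^2+(1-w^2)^2z^4 .$$
For $w=e^{i\phi}$ and $z^2=w\sigma$, the equation $F=0$ splits into
$$\sigma^2-(6\pm2\sin\phi)\,\sigma+2+2\cos\phi=0 .$$
All these roots $\sigma$ are nonnegative, so $F$ is hyperbolic. It satisfies (E), (R) and (S), with $d=w(1+w)^2$. But $F(ix,w)$ vanishes in the strip only at the origin, where $d$ changes sign, so (T) fails. Thus $F$ occurs in $8\mathbb R$ and in $7\mathbb C$, but not in $8\mathbb C$ or $4\mathbb H$.

**Without balanced signatures.**

For real $F$, consider polygonal paths crossing the strip $\mathbb R\times(-1,1)$ from $x\ll0$ to $x\gg0$, with $F\neq0$ at the vertices. Let $\lambda(F)$ be the least number of zeros of $F(x,w)$ along such a path, counted with multiplicity.

**Theorem 2.** *Let $q$ be a hermitian unitary matrix of any size $N$, with trace $\nu$. A polynomial $F$ equals $F_h$ for some $h=qh^\dagger q^{-1}$ if and only if it is real, hyperbolic of degree $N$, and $\lambda(F)\ge|\nu|$. If $q$ is diagonal, $h$ may also be chosen symmetric.*

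For necessity, follow the hermitian matrix $q(x-h-wh^\dagger)$ along a path. Its number of negative eigenvalues changes by $|\nu|$ from one end to the other. At a zero of order $m$ of the determinant, the kernel has dimension at most $m$, so this number changes by at most $m$.

## 3. Explicit construction of the matrices.

We first realize a polynomial close to $F$ by a matrix depending analytically on $w\in(-1,1)$, ignoring unitarity. We then extend it to the disc. A change of frame finally makes the symmetries unitary and the dependence on $w$ nearly linear.

A *family* over a disc centred at $0$ is a holomorphic vector bundle $V$, with an endomorphism $\Phi$ and the data of a structure satisfying (1). Here $p$ and $b$ act in each fibre, $\kappa$ maps $V_{\bar w}$ to $V_w$, and $\theta$ pairs $V_{\bar w}$ with $V_w$. The matrices of all these objects are holomorphic in $w$. Real-analytic families over an interval are defined in the same way. A family has *type $\mathcal C$* if its fibre at $0$ is isomorphic to the structure of $\mathcal C$, up to a phase of $b$.

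**From the disc to a matrix.**

**Lemma 1.** *Let $\mathcal C$ be a basic class, or $2\mathbb R$ with any signature, and let $F$ be hyperbolic. Suppose that for every $\varepsilon>0$ there is a family of type $\mathcal C$ over a disc of radius $\rho\in(1-\varepsilon,1]$, whose characteristic polynomial has simple roots for some $w$ and has coefficients within $\varepsilon$ of those of $F$ on the disc. Then $F=F_h$ for some $h\in\mathcal C$.*

*Proof.* Choose $r\in(1-\varepsilon,\rho)$ such that the roots are simple on $|w|=r$, and rescale $w$ so that $r=1$. As $\varepsilon\to0$, the rescaled characteristic polynomial tends to $F$ uniformly on the closed unit disc. Hence
$$\eta=\max\{|z-w\bar z|:\ |w|=1,\ z\in\operatorname{spec}\Phi(w)\}\longrightarrow0 .$$

Over the unit circle we define a smooth metric for which $\Phi$ is normal and the structure is unitary. Except in $PQ_+$, the form $b$ is symmetric and the eigenlines are $b$-orthogonal. Eigenvectors with $b(e,e)=1$ are unique up to sign, and we declare them orthonormal. The maps $p$ and $\kappa$ permute them up to phases, as required.

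In $PQ_+$, declare the eigenlines $L(z,w)$ orthogonal and give them smooth $p$-invariant norms. The form $\theta$ pairs $L(z,w)$ only with $L(\bar z,\bar w)$. Let $\mu(z,w)>0$ be the modulus of this pairing on unit vectors. It is invariant under $z\to-z$ and under conjugation of both variables. Multiplying the norms by $\mu^{1/2}$ makes both $p$ and $\theta$ unitary.

We now use two standard facts. A holomorphic vector bundle over a disc is trivial [14, Thm. 30.4]. Every smooth loop in $GL_N(\mathbb C)$ is a product $g_ug_+$, where $g_u$ is unitary and $g_+$ is the boundary value of a holomorphic map from the disc to $GL_N(\mathbb C)$ [15, Thm. 8.1.1]. Apply the second fact to the square root of the Gram matrix of our metric. This gives a holomorphic frame over the disc which is orthonormal on the circle.

In this frame, the matrix $a(w)$ of any of $p,b,\kappa,\theta$ is holomorphic, invertible, and unitary on the circle. The maximum principle gives $\|a\|\le1$ and $\|a^{-1}\|\le1$, so $a(0)$ is unitary. By Section 1(ii), a constant unitary change of frame puts $h_\varepsilon=\Phi(0)$ in $\mathcal C$.

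On the circle $\Phi$ is normal. Therefore $\|\Phi-w\Phi^\dagger\|\le\eta$ there, and $h_\varepsilon$ stays bounded. The part of the Fourier series of $\Phi-w\Phi^\dagger$ with strictly positive frequencies is
$$\Phi(w)-h_\varepsilon-wh_\varepsilon^\dagger .$$
It tends to zero in $H^2$, hence at every point of the open disc. So any limit point $h$ of the $h_\varepsilon$ satisfies $F_h=F$. ∎

**From the interval to the disc.**

We need the classical companion models, which are explicit forms of the Kostant–Rallis sections [16]. For a monic polynomial $G(z)$ of degree $m$, let $A(G)=\mathbb C[z]/(G)$, and let $Z$ be multiplication by $z$. Let $b_G(u,v)$ be the coefficient of $z^{m-1}$ in $uv \bmod G$. If the roots $z_j$ are simple, then
$$b_G(u,v)=\sum_j u(z_j)v(z_j)/G'(z_j). \tag{3}$$
The operator $Z$ is self-adjoint for $b_G$. In the monomial basis the Gram matrix is anti-triangular, with ones on the antidiagonal. So $b_G$ is nondegenerate, and for real $G$ its signature is $0$ if $m$ is even and $1$ if $m$ is odd.

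- *Row 2.* Take $A(G)$ with $\Phi=Z$ and $b=b_G$.
- *Row 7.* For even $G$, add $(pu)(z)=u(-z)$, which reverses $b_G$.
- *Row 8.* For even $G$ with $G(0)=d^2$, write $G=zG_1+d^2$. Take the orthogonal sum $A(G_1)\oplus\mathbb C\xi$, with
$$b(\xi,\xi)=-1,\quad \Phi u=Zu-d\,b_{G_1}(1,u)\,\xi,\quad \Phi\xi=d\cdot1,\quad (pu)(z)=u(-z),\quad p\xi=-\xi .$$

In the last model $p$ preserves $b$, and $\Phi$ is self-adjoint and anticommutes with $p$. Since $b_{G_1}(1,(z-Z)^{-1}1)=1/G_1(z)$, its characteristic polynomial is $G$. If $G,d$ are real and $4\mid m$, the signatures on the two eigenspaces of $p$ are $0$ and $1-1=0$.

**Lemma 2.** *Let $\mathcal C$ be a basic class. Let $\tilde F(z,w)$ be a real polynomial, monic in $z$, with simple roots for some $w$, and satisfying (S) if $\mathcal C$ is in row 8. Suppose $\tilde F$ is the characteristic polynomial of a family of type $\mathcal C$ over $(-1,1)$. Then the same holds over every disc of radius $\rho<1$.*

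*Proof.* By analytic continuation the family extends to a thin rectangle around $[-\rho,\rho]$. Make it so thin that the roots of $\tilde F$ are simple in its open upper half $R^+$.

Over the upper half-plane take the companion model of $\tilde F$ for the row of $\mathcal C$. For $PQ_+$ use row 7 and forget $b$. Since $R^+$ is simply connected, both bundles have holomorphic eigenbases there. We normalize them by $b(e,e)=1$ when $b$ is present. When $p$ is present, we choose $e$ for one root in each pair $\pm z$, and use $pe$ for the other. In these bases $\Phi,b,p$ have the same matrices in the two bundles, so we can glue them along $R^+$.

Over the lower half-plane define $V_{\bar w}$ as the complex conjugate of $V_w$, and glue it to the rectangle by $\kappa$. For $PQ_+$ use the conjugate dual and glue by $\theta$. The remaining data are carried over with the signs prescribed by the class. The relations hold on the rectangle, hence everywhere. ∎

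**With balanced signatures.**

Let $4\mid N$, and let $F$ be real and hyperbolic and satisfy the conditions of a basic class. By the two lemmas, it remains to build families over $(-1,1)$ for polynomials $\tilde F$ tending to $F$.

Outside row 8 we take $\tilde F=F+\varepsilon$. In $8\mathbb R$ and $8\mathbb H$ we take $\tilde F=F+2\varepsilon d+\varepsilon^2$, which replaces $d$ by $d+\varepsilon$. For all but finitely many $\varepsilon>0$ the roots at $w=0$ are simple. Whichever of (R), (I), (O) are assumed become strict; in $8\mathbb H$ this uses (S⁺).

*Classes $2\mathbb R$, $7\mathbb R$, $8\mathbb R$.* Use the companion model of $\tilde F$, with $\kappa$ the conjugation of coefficients. The signatures computed above show that it is balanced.

*Class $PQ_+$.* The function $d=\tilde F(0,w)^{1/2}$ is real and analytic. Use the row 8 model, and keep only $p$ and $\theta=b(\kappa\,\cdot,\cdot)$.

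*Classes $2\mathbb H$, $7\mathbb H$, $8\mathbb H$.* Write $\tilde F=G\bar G$. In row 2, $G$ collects the roots in the upper half-plane. In rows 7 and 8, it collects those in the first and third quadrants; it is then even, and $G(0,w)\neq0$ has an analytic square root. In all cases $G$ is analytic in $w$.

Let $W$ be the companion model of $G$ for the given row. Take $W\oplus\overline W$ with $\kappa(u,v)=(-\bar v,\bar u)$. Both summands are isotropic for the sesquilinear forms, so this family is balanced.

*Class $7\mathbb C$.* By a *triple* $(W,Z,\beta)$ we mean a real vector space, a nondegenerate symmetric form $\beta$, and a $\beta$-self-adjoint operator $Z$. On $W_{\mathbb C}\oplus W_{\mathbb C}$ put
$$\Phi=iZ\oplus(-iZ),\qquad p(u,v)=(v,u),\qquad \kappa(u,v)=(-\bar v,\bar u),\qquad b=\beta\oplus(\pm\beta). \tag{4}$$
The characteristic polynomial is $\det(z^2+Z^2)$. The upper sign gives a structure of type $8\mathbb C$, which is always balanced. The lower sign gives type $7\mathbb C$, which is balanced when $\beta$ has signature zero.

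By strictness of (R), the real even polynomial $x\mapsto\tilde F(ix,w)$ has no roots on the imaginary axis. Let $G$ collect its roots with positive real part. Then $G$ is real, analytic in $w$, and of even degree. Apply (4) to the real form of $(A(G),Z,b_G)$.

*Class $8\mathbb C$.* If $d\equiv0$, take $\tilde F=F+\varepsilon$ and repeat the last construction with the upper sign.

Otherwise take $\tilde F=F+\varepsilon z^2$, and write $\tilde F(ix,w)=\gamma(x^2,w)$. Then $\gamma(0,w)=d(w)^2$, and $\gamma(s,w)>0$ for $s<0$. A rational function has finitely many critical values. So for all but finitely many $\varepsilon$ the following hold:

- the gradient of $\gamma$ does not vanish on $\Gamma=\{s>0,\ |w|<1,\ \gamma=0\}$;
- $\partial_s\gamma(0,w_0)\neq0$ at every zero $w_0$ of $d$;
- $\tilde F$ has simple roots for some $w$.

At a zero $w_0\in(-1,1)$ of $d$, positivity for $s<0$ forces $\partial_s\gamma(0,w_0)<0$. So the small root of $\gamma$ near $w_0$ is $s=a(w)^2$, where $a$ is $d$ times a positive analytic function.

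We must now choose signs on the real branches consistently, as in the theory of the sign characteristic [12]. Let $U=\{s\ge0,\ |w|<1,\ \gamma>0\}$. On $U$ we have $F(i\sqrt s,w)>0$. By (T), there is a locally constant function $\delta:U\to\{\pm1\}$ with $\delta(0,w)=\operatorname{sgn}d(w)$. Near each of its points, $\Gamma$ has $U$ on exactly one side, so $\delta$ extends to a locally constant function on $\Gamma$. At simple positive roots of $\gamma$ put
$$\tau=-\delta\,\operatorname{sgn}\partial_s\gamma .$$
On a small branch $s=a(w)^2$ this gives $\tau=\operatorname{sgn}a$, since the segment $0\le s<a(w)^2$ lies in $U$.

Near any $w_0\in(-1,1)$ we build an analytic triple with two properties. First, $Z^2$ has characteristic polynomial $\gamma$. Second, wherever the roots of $\tilde F$ are simple, $\beta(Z\,\cdot,\cdot)$ has sign $\tau$ on each real eigenline. The triple is the orthogonal sum of the following blocks.

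1. For each positive root $s_1$ of $\gamma(\cdot,w_0)$, let $G$ have as roots the principal square roots of the roots near $s_1$. Take the real form of $(A(G),Z,\pm b_G)$. Near $(\sqrt{s_1},w_0)$, the function $\gamma(x^2,w)$ is $G$ times a nonvanishing factor, and $\delta$ is constant. By (3), one choice of sign gives $\tau$ on all these roots.
2. For the roots which are not real at $w_0$, use the same construction with either sign.
3. If $d(w_0)=0$, add a line with $Z=a(w)$ and $\beta=1$.

Cover $(-1,1)$ by a chain of such intervals, with $\tilde F$ having simple roots on the overlaps. The map $(u,v)\mapsto(iv,iu)$ identifies the structures (4) built from $(Z,\beta)$ and from $(-Z,-\beta)$. On an overlap, apply it to the third block if $a<0$. The two triples then have the same eigenvalues, and $\beta$ has the same signs on their real eigenlines. Normalized eigenvectors give an analytic isomorphism between them. So the local families (4) glue.

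This completes the proof of Theorem 1. ∎

**Without balanced signatures.**

We prove sufficiency in Theorem 2. We may take $q$ diagonal and $\nu\ge0$. The choice $c=1$, $k=q$ is the class $2\mathbb R$ with signature $\nu$, and its matrices satisfy $h=h^T=qh^\dagger q$. So we look for an analytic family of triples of signature $\nu$ with characteristic polynomial $F$.

*Choice of signs.* At a point of the strip where $F\ne0$, let $\ell_-$ and $\ell_+$ be the least numbers of zeros on polygonal paths to the far left and to the far right. Put
$$\iota=\min(\ell_-,\ \nu+\ell_+).$$
This function is locally constant. It equals $0$ on the far left, and it equals $\nu$ on the far right because $\lambda(F)\ge\nu$. Since $\ell_-+\ell_+\equiv N\equiv\nu \pmod 2$, it has the parity of $\ell_-$.

So when $x$ increases through a root of multiplicity $m$, the jump $j$ of $\iota$ satisfies $|j|\le m$ and $j\equiv m \pmod 2$. Thus $j$ is a sum of $m$ signs. Call $w$ *ordinary* if $F(\cdot,w)$ has the largest possible number of distinct roots. At ordinary $w$ we shall give each real eigenspace the signature $j$. The total signature will then be $\nu$.

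*Local triples.* Fix $w_0$ and put $t=w-w_0$. Let $\mathcal O$ be the ring of convergent real power series in $t$, and $L$ its fraction field. Factor $F$ in $\mathcal O[z]$ into monic irreducible factors $G_i$, with repetitions. By Hensel's lemma, each $G_i$ has at $t=0$ either no real root or a single root $x_0$, which is real. In the first case use the real form of $A(G_i)$.

For a given real $x_0$, let $W=\bigoplus L[z]/(G_i)$, summed over the corresponding factors, and let $Z$ be multiplication by $z$. By Puiseux's theorem, each summand is a field of convergent Laurent series in a variable $u$. If its coefficients are complex, $G_i$ has no real roots for small $t\ne0$. If they are real, then $t=\pm u^n$, and the real roots form two half-branches, $u>0$ and $u<0$. The trace forms $\operatorname{Tr}(\alpha vv')$ with $\alpha=\pm1,\pm u$ realize all four choices of signs on these half-branches.

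We obtain a form $\beta$ on $W$ with the prescribed signatures. Its total signature is the difference between the values of $\iota$ just to the right and just to the left of $(x_0,w_0)$. So it is the same for $t>0$ and $t<0$.

We extend $\beta$ across $t=0$ by the standard maximal lattice argument [13]. Choose a $Z$-stable $\mathcal O$-lattice $\Lambda\subset W$, maximal subject to $\beta(\Lambda,\Lambda)\subset\mathcal O$, and let $\Lambda^\#$ be its dual. The module $\Delta=\Lambda^\#/\Lambda$ carries a form with values in $L/\mathcal O$. By maximality it has no nonzero totally isotropic $\mathcal O[Z]$-submodule.

The ideal $\mathfrak m=(t,Z-x_0)$ acts nilpotently on $\Delta$, by self-adjoint operators. If $\mathfrak m\Delta\ne0$, the last nonzero module $\mathfrak m^n\Delta$ would be totally isotropic. Hence $\mathfrak m\Delta=0$, and $t\beta$ induces on $\Delta$ a real form which is anisotropic, thus definite.

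Now diagonalize $\beta$ on $\Lambda$. Its entries are units, except for $\dim\Delta$ entries equal to $t$ times units of one common sign. The signatures for $t>0$ and $t<0$ therefore differ by $2\dim\Delta$. It follows that $\Delta=0$, so $\Lambda$ defines an analytic triple near $w_0$.

*Gluing.* In all these triples $Z$ is annihilated by the square-free part of $F$. It is therefore diagonalizable at ordinary $w$. If an eigenbundle has Gram matrix $B(w)$, an invertible solution of
$$S'=-\tfrac12B^{-1}B'S$$
gives a frame with constant Gram matrix $S^TBS$. Use real frames for real eigenvalues and conjugate frames for conjugate ones. The local triples then glue over ordinary overlaps, because their signatures agree. The proof of Lemma 2 also goes through with such frames in place of eigenbases. On the upper half-plane one uses the sum of the models $A(F_i)$ over the irreducible factors $F_i$ of $F$, with repetitions.

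Finally, choose a real self-adjoint operator with simple spectrum in the fibre at $0$. Extend it holomorphically, and average over the $b$-adjoint and over conjugation by $\kappa$. Call the result $\Psi$. For all but finitely many real $\varepsilon$, the family $\Phi+\varepsilon\Psi$ has simple spectrum at $w=0$. Lemma 1, applied on slightly smaller discs, completes the proof of Theorem 2. ∎

The crossing bound and condition (T) have a common origin: the inertia of a hermitian pencil can change only on a mirror curve. We expect similar inertia conditions to describe the unbalanced representations of the other classes, but we have not proved this.
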